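# Robust optimisation of unimodal functions and the shape of the adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search, from noisy evaluations, for a point at which a function remains high under every perturbation in a norm ball. The function is Hölder continuous and quasi-concave on $\mathbb R^d$, with $d\ge2$ fixed. For every norm we determine the sample complexity up to logarithmic factors and constant rescalings of the accuracy. The cost of parallel search is governed by the volume of the smallest cap of the ball. The cost of sequential search is governed by the number of points needed to meet all of its caps. For a Euclidean ball of fixed radius and concave Lipschitz functions, regret $\Delta$ takes $\Theta(\Delta^{-(d+5)/2}\log(1/\Delta))$ parallel evaluations or $\Theta(\Delta^{-(d+3)/2})$ sequential evaluations. Without an adversary the two exponents are $d+2$ and $2$. In this case, therefore, the adversary makes parallel search easier and sequential search harder.

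## 1. Introduction

A configuration chosen on validation data or in simulation is rarely deployed under exactly the same conditions. It is then sensible to maximise the lowest value that the objective takes within distance $\epsilon$ of the chosen point. Reeve and Kabán [16] analysed this problem for random search, in which all evaluations are made in parallel. They showed that a nearest neighbour method achieves the same rate for robust optimisation as for ordinary optimisation, and that this rate is optimal up to logarithms on the unit interval. For $\alpha$-Hölder functions in dimension $d$, their method needs about $\Delta^{-2-d/\alpha}$ evaluations to reach regret $\Delta$.

Neither the radius nor the shape of the adversary's ball appears in this rate. However, the hard instances in [16] are unimodal functions of one variable, and in one variable all balls have the same shape. We ask what happens for unimodal functions of several variables. *Is robust optimisation still exactly as hard as ordinary optimisation, and does the shape of the ball matter?*

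The shape turns out to determine the exponent. The table shows the number of evaluations required for concave Lipschitz functions, with $d\ge2$ and $\epsilon$ fixed and logarithmic factors omitted. The first row is known [1,7,16]. The other rows are proved here, and they hold for quasi-concave Lipschitz functions too.

| Adversary's ball | Parallel | Sequential |
|---|---|---|
| none | $\Delta^{-(d+2)}$ | $\Delta^{-2}$ |
| polytope, e.g. $\ell_1$ or $\ell_\infty$ | $\Delta^{-(d+2)}$ | $\Delta^{-2}$ |
| $\ell_p$, $1<p<2$ | $\Delta^{-3-(d-1)/p}$ | $\Delta^{-(d+3)/2}$ |
| $\ell_p$, $2\le p<\infty$ | $\Delta^{-(d+5)/2}$ | $\Delta^{-(d+3)/2}$ |

Working in parallel costs a factor $\Delta^{-d}$ in ordinary optimisation. Against a Euclidean adversary it costs only a factor $\Delta^{-1}$, whatever the dimension.

**Contributions:**

- We give a random search method which averages responses over caps of the adversary's ball (Theorem 4.1). It needs no knowledge of the smoothness, and it retains the rate of [16] if the function is not unimodal.
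- We give a sequential method for quasi-concave functions which gradually inflates a ball inside a level set (Theorem 5.1).
- We prove lower bounds which match both methods for every norm, up to logarithms and a constant factor in the accuracy (Theorem 6.1). For the Euclidean norm and fixed $\epsilon$ they match up to constants.
- For the Euclidean norm we also treat smoothness $\beta\in(1,2]$. The gain in parallel search persists for $\beta<2$ and vanishes at $\beta=2$ (Theorem 7.1).

**Related work:** Bogunovic et al. [3] studied robust regret for functions in a reproducing kernel Hilbert space. Their lower bound, strengthened by Cai and Scarlett [5], has the same order as the one for ordinary optimisation. A batched version is treated in [13]. Like [16], these works impose no shape constraint. For ordinary concave optimisation, the sequential rate is given in [1,15] and the cost of limited interaction is studied by Duchi, Ruan and Yun [7]. Wang, Balakrishnan and Singh [17] show that fast growth away from the optimum helps sequential search but not uniform random search.

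The closest work on the role of the norm is that of Nelson et al. [14]. They use noiseless membership queries to find a nearly closest point outside a convex set, starting from a given centre. They certify an $\ell_1$ ball through its vertices and obtain lower bounds for other $\ell_p$ norms by covering arguments. We use the same kind of certificate, but must also find the centre and the level from noisy values.

Several other ingredients are borrowed. Cap volumes and perturbations on disjoint caps are standard in the theory of random polytopes and the estimation of convex sets [2,11]. Minimising upper confidence bounds over many windows follows Dümbgen [8]. Ellipsoidal rounding is used in [1,15], and the link between polytopal approximation and hitting sets in [6]. We are not aware of earlier minimax rates for noisy robust optimisation that depend on the shape of the ball.

**Outline:** Section 2 gives the model and main results, and Section 3 the two consequences of unimodality on which the methods rest. Sections 4 and 5 treat parallel and sequential search. Section 6 contains the lower bounds and Section 7 treats smoother functions.

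## 2. A statistical model for robust unimodal optimisation

Fix $d\ge2$, a norm $\|\cdot\|$ on $\mathbb R^d$ with closed unit ball $K$, and $\epsilon\in(0,1]$. For continuous $f:\mathbb R^d\to\mathbb R$ and $r\geq 0$ define
$$f^r(x)=\min_{z\in x+rK}f(z),\qquad R_f(x)=\sup_{z\in\mathbb R^d} f^\epsilon(z)-f^\epsilon(x).$$
The learner chooses $X_1,\dots,X_n\in\mathbb R^d$, observes $Y_i=f(X_i)+\xi_i$ and returns a point $\hat x$. The $\xi_i$ are independent standard Gaussian variables, although the upper bounds use only their sub-Gaussian tails. A *parallel* method chooses all the $X_i$, possibly at random, before seeing any response. A *sequential* method may use earlier responses.

**Assumption 2.1 (Regularity).** For some $\alpha\in(0,1]$ we have $|f(x)-f(y)|\le\|x-y\|^\alpha$ for all $x,y$. Moreover $|f(0)|\le1$, and $f^\epsilon$ attains its supremum at some $x^*\in K$.

**Assumption 2.2 (Unimodality).** Every set $\{f\ge t\}$ is convex.

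Let $\mathcal U_\alpha$ be the class of functions satisfying both assumptions, and let $\mathcal C$ consist of the concave members of $\mathcal U_1$. For a class $\mathcal F$, let $n_{\rm par}(\mathcal F,\Delta)$ be the least $n$ for which some parallel method achieves $R_f(\hat x)\le\Delta$ with probability at least $9/10$ for every $f\in\mathcal F$. Define $n_{\rm seq}(\mathcal F,\Delta)$ in the same way.

Let $S^*$ be the unit sphere of the dual norm. For $u\in S^*$, fix $e_u\in K$ with $\langle u,e_u\rangle=1$. The *cap* of depth $s>0$ in direction $u$ is
$$K(u,s)=\{z\in K:\langle u,z\rangle\ge1-s\}.$$
Our results involve two quantities:
$$v(s)=\min_{u\in S^*}\frac{\operatorname{vol}K(u,s)}{\operatorname{vol}K},\qquad N(s)=\min\{|V|:V\subset K\text{ meets every cap of depth }s\}.$$
For $s<1$, comparing support functions shows that a finite set $V\subset K$ meets every cap of depth $s$ exactly when $\operatorname{conv}V\supset(1-s)K$.

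Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $\alpha$, which may change from line to line.

**Theorem 2.1.** *For every norm, every $\epsilon\in(0,1]$ and every $\Delta>0$ with $s:=\Delta^{1/\alpha}/\epsilon\le c$,*
$$\frac{c}{\Delta^2\epsilon^dv(s)}\le n_{\rm par}(\mathcal U_\alpha,\Delta)\le\frac{C\log(1/\Delta)}{\Delta^2\epsilon^dv(s)},\tag{2.1}$$
$$\frac c{\Delta^2}\left(\frac1{\epsilon^{d}}+\frac{N(Cs)}{\log(1/s)}\right)\le n_{\rm seq}(\mathcal U_\alpha,\Delta)\le\frac C{\Delta^2}\left(\frac{\log(2/\epsilon)}{\epsilon^{d}}+N(cs)\log^4\frac1s\right).\tag{2.2}$$
*With $\alpha=1$ the same bounds hold for $\mathcal C$, provided that the term $\epsilon^{-d}$ is omitted from the lower bound in (2.2).*

**Theorem 2.2.** *For the Euclidean norm and fixed $\epsilon$, as $\Delta\to0$,*
$$n_{\rm par}(\mathcal U_\alpha,\Delta)\asymp\Delta^{-2-\frac{d+1}{2\alpha}}\log\frac1\Delta,\qquad n_{\rm seq}(\mathcal U_\alpha,\Delta)\asymp\Delta^{-2-\frac{d-1}{2\alpha}}.$$
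*With $\alpha=1$ the same holds for $\mathcal C$.*

The table follows from Theorem 2.1 and some standard geometric facts, which are verified in Appendix A.

**Proposition 2.1.** *Let $s,\theta\in(0,1]$.*

*(a) For every norm, $v(\theta s)\ge\theta^dv(s)$, $\;s^d/2\le v(s)\le Cs^{(d+1)/2}$ and $N(s)\le Cs^{-(d-1)/2}$.*

*(b) For a fixed polytope, $v(s)\asymp s^d$ and $N(s)\asymp1$ as $s\to0$.*

*(c) For $\ell_p$ with $1<p<\infty$ fixed, $v(s)\asymp s^{1+(d-1)/\min(p,2)}$ as $s\to0$. Both $N(s)$ and the largest number of disjoint caps of depth $s$ have order $s^{-(d-1)/2}$.*

By part (a), the Euclidean adversary is extremal in both settings. For fixed $\epsilon$ it is the easiest for parallel search, up to a logarithm, and the hardest for sequential search.

## 3. Two consequences of unimodality

As a minimum of translates of $f$, each $f^r$ inherits Hölder continuity and quasi-concavity from $f$. The first lemma shows that the minimum of $f$ over a ball is nearly attained on a whole cap.

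**Lemma 3.1.** *Let $f\in\mathcal U_\alpha$ and $x\in\mathbb R^d$. There is $u\in S^*$ such that, for all $s>0$, we have $f\le f^\epsilon(x)+(\epsilon s)^\alpha$ on $x+\epsilon K(u,s)$.*

*Proof.* Let $z$ minimise $f$ on $x+\epsilon K$. The set $O=\{f>f(z)\}$ is open and convex and does not contain $z$. Hence there is $u\in S^*$ with $\langle u,y\rangle<\langle u,z\rangle$ for all $y\in O$. (If $O$ is empty, any $u$ will do.) For $y\in x+\epsilon K(u,s)$,
$$\langle u,y+\epsilon se_u\rangle\ge\langle u,x\rangle+\epsilon\ge\langle u,z\rangle.$$
Thus $f(y+\epsilon se_u)\le f(z)$, and Hölder continuity gives the claim. ∎

The second lemma allows a small certified ball to be enlarged.

**Lemma 3.2.** *Let $f\in\mathcal U_\alpha$, $0\le r\le\epsilon$ and $t\le f^\epsilon(x^*)$. If $f^r\ge t$ on a set $A$, then $f^{(r+\epsilon)/2}\ge t$ on the convex hull of $x^*$ and $(x^*+A)/2$.*

*Proof.* For $a\in A$,
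$$\tfrac12(x^*+a)+\tfrac12(r+\epsilon)K=\tfrac12(x^*+\epsilon K)+\tfrac12(a+rK)\subset\{f\ge t\}.$$
Also $f^{(r+\epsilon)/2}(x^*)\ge f^\epsilon(x^*)\ge t$. The claim follows because $f^{(r+\epsilon)/2}$ is quasi-concave. ∎

## 4. Parallel optimisation with cap averages

Draw $X_1,\dots,X_n$ independently and uniformly from $2K$. Let $G\subset K$ and $U\subset S^*$ be $(1/n)$-nets, in the norm and its dual respectively, each with at most $(3n)^d$ points. Let $\mathcal A$ consist of the following subsets of $K$:
$$K(u,s)\quad\text{and}\quad(1-s)z+sK,\qquad u\in U,\ z\in G,\ s\in\{1/n,2/n,\dots,1\}.$$
For a set $W$, let $n(W)$ be the number of design points in $W$ and $\bar Y(W)$ the mean of their responses. Given $\delta\in(0,1)$, put $\Lambda=\log(6n(3n)^{2d}/\delta)$ and
$$\hat F(x)=\min_{A\in\mathcal A}\left\{\bar Y(x+\epsilon A)+\sqrt{\frac{2\Lambda}{n(x+\epsilon A)}}\right\},\qquad\hat x\in\operatorname*{argmax}_{x\in G}\hat F(x).$$
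A window without design points contributes $+\infty$.

**Theorem 4.1.** *Let $f\in\mathcal U_\alpha$. With probability at least $1-\delta$, for all $s\in\{1/n,\dots,1\}$,*
$$R_f(\hat x)\le n^{-\alpha}+(3\epsilon s)^\alpha+6\sqrt{\frac{2^d\Lambda}{n\epsilon^dv(s)}}.$$
*Under Assumption 2.1 alone, the same bound holds with $s^d$ in place of $v(s)$.*

*Proof.* There are at most $2n(3n)^{2d}$ windows $W=x+\epsilon A$ with $x\in G$, and all lie in $2K$. Put $m_A=\mathbb E\,n(W)=n(\epsilon/2)^d\operatorname{vol}A/\operatorname{vol}K$. By the Gaussian tail bound, the multiplicative Chernoff bound and a union bound, with probability at least $1-\delta$ every window has two properties:

- if $n(W)>0$, its mean noise is at most $\sqrt{2\Lambda/n(W)}$ in absolute value;
- if $m_A\ge8\Lambda$, then $n(W)\ge m_A/2$.

On this event, for all $x\in G$ and all $A\in\mathcal A$ with $m_A\ge8\Lambda$,
$$f^\epsilon(x)\le\hat F(x)\le\sup_{x+\epsilon A}f+4\sqrt{\Lambda/m_A}.\tag{4.1}$$

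Fix $s$. We choose $A\in\mathcal A$ such that $f\le f^\epsilon(\hat x)+(3\epsilon s)^\alpha$ on $\hat x+\epsilon A$. If $f\in\mathcal U_\alpha$, take $u$ from Lemma 3.1 at $\hat x$ and $u'\in U$ within $1/n$ of it. Then $A=K(u',s)\subset K(u,2s)$ has the required property, and its relative volume is at least $v(s)$. Without unimodality, let $\hat x+\epsilon w$ minimise $f$ on $\hat x+\epsilon K$ and take $z\in G$ within $1/n$ of $w$. Then $A=(1-s)z+sK$ lies within $3s$ of $w$ and has relative volume $s^d$.

If $m_A<8\Lambda$, the asserted bound exceeds $2$, and it holds because $\|\hat x-x^*\|\le2$. Otherwise take $x_0\in G$ within $1/n$ of $x^*$. By (4.1),
$$f^\epsilon(x^*)-n^{-\alpha}\le\hat F(x_0)\le\hat F(\hat x)\le f^\epsilon(\hat x)+(3\epsilon s)^\alpha+4\sqrt{\Lambda/m_A}.\qquad∎$$

*Proof of the upper bound in (2.1).* Let $s=\Delta^{1/\alpha}/\epsilon$, $\delta=1/10$ and $n=\lceil C_0\log(1/\Delta)/(\Delta^2\epsilon^dv(s))\rceil$. Proposition 2.1(a) gives
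$$\Delta^{d/\alpha}/2\le\epsilon^dv(s)\le C\Delta^{1/\alpha}.$$
Hence $n\ge cC_0\Delta^{-1/\alpha}$ and $\Lambda\le C\log(C_0/\Delta)$. Put $s_1=3^{-1-1/\alpha}s$. For large $C_0$ there is a multiple of $1/n$ in $[s_1/2,s_1]$, and there $v$ is at least $cv(s)$. At this depth, each of the three terms in Theorem 4.1 is at most $\Delta/3$ once $C_0$ is large enough. ∎

## 5. Sequential optimisation by inflation

For $\sigma\in(0,1]$ define the non-increasing function
$$\Psi(\sigma)=\min\{N(\sigma/4)\log^4(2/\sigma),\ \sigma^{-(d-1)/2}\}.$$

**Theorem 5.1.** *Let $\delta\in(0,1)$ and $s=\Delta^{1/\alpha}/\epsilon\le1$. There is a sequential method which uses at most*
$$C\Delta^{-2}\log(2/\delta)\left(\epsilon^{-d}\log(2/\epsilon)+\Psi(12^{-1/\alpha}s)\right)$$
*evaluations and, for every $f\in\mathcal U_\alpha$, satisfies $R_f(\hat x)\le\Delta$ with probability at least $1-\delta$.*

This gives the sequential upper bounds in Theorems 2.1 and 2.2.

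A given ball can be certified by testing the vertices of an inscribed polytope. The difficulty is to find its centre, since $f^\epsilon$ may be constant outside a tiny neighbourhood of $x^*$. Centres of smaller balls are easier to find, so we increase the radius in stages. We start with a test of the kind used for computing a noisy conjunction [9].

**Lemma 5.1.** *Let $Z$ be a finite set, $t\in\mathbb R$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. There is a procedure ${\rm Test}(Z,t,\gamma,\delta)$ using at most $C|Z|\gamma^{-2}\log(2/\delta)$ evaluations which, with probability at least $1-\delta$, accepts if $\min_Zf\ge t$ and rejects if $\min_Zf<t-\gamma$.*

*Proof.* Let $b=\lceil8\gamma^{-2}\log(2/\delta)\rceil$ and process the points in turn. In round $j=1,2,\dots$ at a point, take $jb$ fresh evaluations. If their mean is at least $t-\gamma/2$, the point passes and we move to the next. Accept if all points pass within a total of $4|Z|b$ evaluations, and otherwise reject.

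A point with value below $t-\gamma$ passes with probability at most $\sum_{j\ge1}(\delta/2)^j\le\delta$. A point with value at least $t$ reaches round $j\ge2$ with probability at most $(\delta/2)^{j-1}$. Its expected cost after the first round is therefore at most $b\sum_{j\ge2}j(\delta/2)^{j-1}\le3b\delta$. If all points are of this kind, Markov's inequality shows that the budget is exceeded with probability at most $\delta$. ∎

**Lemma 5.2.** *Let $t\in\mathbb R$, $\gamma\in(0,1]$, $\delta\in(0,1)$ and $\sigma=\min\{1,\gamma^{1/\alpha}/\epsilon\}$. There is a procedure which uses at most*
$$C\gamma^{-2}\log(2/\delta)\left(\epsilon^{-d}\log(2/\epsilon)+\Psi(\sigma)\right)$$
*evaluations and either returns a point or reports failure. For $f\in\mathcal U_\alpha$, with probability at least $1-\delta$:*

*(i) any returned point $x$ satisfies $f^\epsilon(x)\ge t-3\gamma$;*

*(ii) a point is returned if $t\le f^\epsilon(x^*)$.*

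*Proof.* Put $g_k=(3/4)^k$ and $r_k=\epsilon(1-g_k)$, and let $m\ge1$ be the least integer with $g_m\le\sigma$. Choose positive weights $a_1,\dots,a_m$ with sum at most one. Set $t_0=t-\gamma$ and $t_k=t_{k-1}-a_k\gamma$. Let $B$ denote the Euclidean unit ball.

*Stage 0.* Let $G_0$ be an $(\epsilon/3)$-net of $2K$ with at most $(13/\epsilon)^d$ points. Run ${\rm Test}(\{x\},t,\gamma,\delta/(2|G_0|))$ for each $x\in G_0$. Let $A_0$ be the convex hull of the accepted points.

*Stage $k=1,\dots,m$.* Report failure if $A_{k-1}$ has empty interior. Otherwise John's theorem provides an affine bijection $T$ with $T(B)\subset A_{k-1}\subset T(dB)$. Let
$$G_k=T\left((4\sqrt d)^{-1}\mathbb Z^d\cap3dB\right),$$
a set whose size depends only on $d$. Choose $V_k\subset K$ of size $N(g_{k-1}/4)$ with $\operatorname{conv}V_k\supset(1-g_{k-1}/4)K$. For each $x\in G_k$ run
$${\rm Test}\left(x+\tfrac12(r_{k-1}+\epsilon)V_k,\ t_{k-1},\ a_k\gamma,\ \frac{a_k\delta}{2|G_k|}\right).$$
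Let $A_k$ be the convex hull of the accepted $x$.

Finally, return a point of $A_m$, or report failure if there is none. With probability at least $1-\delta$ no test errs. We work on this event.

*Proof of (i).* We claim that
$$f^{r_k}\ge t_k\quad\text{on }A_k.\tag{5.1}$$
By quasi-concavity of $f^{r_k}$ it suffices to consider an accepted point $x$. The case $k=0$ is immediate. For $k\ge1$ we have $f\ge t_k$ on the tested set, and hence on its convex hull. This hull contains the ball about $x$ of radius
$$\epsilon(1-g_{k-1}/2)(1-g_{k-1}/4)\ge r_k,$$
which proves (5.1). On $A_m$ we obtain $f^\epsilon\ge t_m-(\epsilon g_m)^\alpha\ge t-3\gamma$.

*Proof of (ii).* Suppose $t\le f^\epsilon(x^*)$. We show by induction that
$$A_k\text{ has non-empty interior, and }x^*=2y-z\text{ for some }y,z\in A_k.\tag{5.2}$$
At stage 0, every net point in $x^*+\epsilon K$ is accepted. For each $u\in S^*$, a net point $x$ within $\epsilon/3$ of $x^*+\frac23\epsilon e_u$ is such a point, and it satisfies $\langle u,x-x^*\rangle\ge\epsilon/3$. Hence $A_0\supset x^*+(\epsilon/3)K$, and (5.2) holds with $y=z=x^*$.

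Now assume (5.2) for $k-1$, and describe centres in the affine coordinates in which $T$ is the identity. Then $B\subset A_{k-1}\subset dB$, so $x^*\in3dB$. Let $Q\subset3dB$ be the convex hull of $x^*$ and $(x^*+B)/2$. By (5.1) and Lemma 3.2, every lattice point in $Q$ is accepted.

The set $Q$ contains the Euclidean balls of radius $1/4$ about $y=3x^*/4$ and $z=x^*/2$. Lattice cubes have diameter $1/4$, so every cube containing $y$ or $z$ has all of its vertices accepted and lies in $A_k$. Since $x^*=2y-z$, this proves (5.2) for $k$, and (ii) follows.

*Cost.* By Lemma 5.1 the number of evaluations is at most
$$C\gamma^{-2}\log(2/\delta)\left(\epsilon^{-d}\log(2/\epsilon)+\sum_{k=1}^ma_k^{-3}N(g_{k-1}/4)\right).$$
We have $g_{k-1}\ge(4/3)^{m-k}\sigma$ and $m\le C\log(2/\sigma)$. The weights $a_k=1/m$ bound the sum by $m^4N(\sigma/4)$. The weights $a_k=\frac12(m-k+1)^{-2}$ bound it by $C\sigma^{-(d-1)/2}$, by Proposition 2.1(a) and because $d\ge2$. We use the better of the two choices. ∎

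*Proof of Theorem 5.1.* Let $w_j=4(3/4)^j$, and let $J$ be the first index with $w_J\le\Delta$. We maintain a point $x_j$ and a level $l_j$ such that
$$l_j\le f^\epsilon(x_j)\le f^\epsilon(x^*)\le l_j+w_j.$$
Assumption 2.1 allows $x_0=0$ and $l_0=-2$.

For $j<J$, apply Lemma 5.2 with $t=l_j+w_j/2$, $\gamma=w_j/12$ and error probability $\delta/(2(J-j)^2)$. If a point is returned, take it as $x_{j+1}$ and set $l_{j+1}=l_j+w_j/4$. Otherwise keep $x_j$ and $l_j$. With probability at least $1-\delta$, every call satisfies (i) and (ii). The displayed inequalities are then preserved, and $R_f(x_J)\le\Delta$.

Call $j$ has $\gamma\ge(4/3)^{J-1-j}\Delta/12$ and $\sigma\ge12^{-1/\alpha}s$. Summing the costs over $j$ gives the stated bound. ∎

## 6. Minimax lower bounds

**Theorem 6.1.** *The lower bounds in Theorems 2.1 and 2.2 hold, including those stated for the concave class $\mathcal C$.*

Say that $f$ and $f'$ *conflict* if no point has regret at most $\Delta$ for both. Suppose that a method succeeds with probability $9/10$ on each of two conflicting functions. The two laws of its transcript are then at total variation distance at least $4/5$. Their Kullback–Leibler divergence is $\frac12\mathbb E_f\sum_i(f-f')^2(X_i)$, so Pinsker's inequality gives
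$$\mathbb E_f\sum_{i=1}^n(f-f')^2(X_i)\ge2.\tag{6.1}$$

**Lemma 6.1.** *Let $f_0,\dots,f_M$ be functions whose translates by every $a\in K/2$ belong to $\mathcal F$. Suppose that each $f_j$ with $j\ge1$ conflicts with $f_0$, and that $|f_j-f_0|\le H\Delta\mathbf 1_{W_j}$, where the sets $W_j$ are disjoint and have volume at most $w\operatorname{vol}K$. Then*
$$n_{\rm seq}(\mathcal F,\Delta)\ge\frac{2M}{H^2\Delta^2},\qquad n_{\rm par}(\mathcal F,\Delta)\ge\frac{c\log(2M)}{H^2\Delta^2w}.$$

*Proof.* The first bound follows by summing (6.1) over $j$.

For the second, draw $a$ uniformly from $K/2$ and translate all the functions by $a$. Put $\kappa_j=\sum_i(f_j-f_0)^2(X_i-a)$. A parallel design is independent of $a$, so
$$\mathbb E\kappa_j\le\kappa:=2^dnwH^2\Delta^2.$$
By (6.1), $\kappa\ge2$.

Condition on $a$, the design and the method's internal randomness. Under $f_0$, the likelihood ratios $L_j$ of $f_j$ to $f_0$ are independent, because the $W_j$ are disjoint. They have mean one and second moment $e^{\kappa_j}$. Let $I=\{j:\kappa_j\le10\kappa\}$. The conditional total variation distance between $f_0$ and the uniform mixture of the alternatives is
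$$\mathbb E_0\Big(1-\frac1M\sum_jL_j\Big)_+\le\frac{M-|I|}M+\mathbb E_0\Big|\frac1M\sum_{j\in I}(1-L_j)\Big|\le\frac{M-|I|}M+\sqrt{\frac{e^{10\kappa}}M}.$$
By Markov's inequality, the first term has expectation at most $1/10$.

The event that $\hat x$ has regret at most $\Delta$ for $f_0(\cdot-a)$ has probability at least $9/10$ under that function, and at most $1/10$ under each alternative. Therefore $4/5\le1/10+\sqrt{e^{10\kappa}/M}$. Together with $\kappa\ge2$, this gives $\kappa\ge c\log(2M)$. ∎

Our hard functions have a plateau which exactly fits the adversary's ball. Each alternative shaves a small piece from its rim. Let $h=(10\Delta)^{1/\alpha}$ and $s'=2h/\epsilon=2\cdot10^{1/\alpha}s$. We may assume $s'\le1$. For $u\in S^*$ define the concave 1-Lipschitz functions
$$g_0(z)=-(\|z\|-\epsilon)_+,\qquad g_u(z)=\min\left\{g_0(z),\ \tfrac12(\epsilon-h-\langle u,z\rangle)\right\}.$$
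For $i\in\{0\}\cup S^*$, set $f_i=g_i$ if $\alpha=1$, and $f_i=h^{\alpha-1}\max\{g_i,-h\}$ if $\alpha<1$.

**Lemma 6.2.** *All translates of $f_0$ and $f_u$ by points of $K/2$ belong to $\mathcal U_\alpha$, and to $\mathcal C$ if $\alpha=1$. The functions $f_0$ and $f_u$ conflict, and $|f_u-f_0|\le5\Delta\mathbf 1_{W_u}$, where $W_u=(\epsilon+h)K(u,s')$.*

*Proof.* Direct calculation gives
$$g_0^\epsilon(x)=-\|x\|,\qquad g_u^\epsilon(x)=\min\{-\|x\|,\ -\tfrac12(h+\langle u,x\rangle)\}.$$
The maxima are $0$ and $-h/3$, attained at $0$ and $-he_u/3$. After translation these maximisers lie in $K$, and the value of each function at the origin lies in $[-1,0]$. For $\alpha<1$, truncation preserves quasi-concavity and the maximisers, and Hölder continuity follows from $h^{\alpha-1}\min\{r,h\}\le r^\alpha$. This proves the first claim.

If $R_{f_0}(x)\le\Delta=h^\alpha/10$, then $\|x\|\le h/10$ and so $g_u^\epsilon(x)\le-9h/20$. Hence $R_{f_u}(x)\ge(9/20-1/3)h^\alpha>\Delta$, and the functions conflict.

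Finally,
$$0\le g_0(z)-g_u(z)=\left(\tfrac12(\langle u,z\rangle-\epsilon+h)-(\|z\|-\epsilon)_+\right)_+\le\tfrac12\left(h-(\|z\|-\epsilon)_+\right)_+.$$
The difference is at most $h/2$. It vanishes unless $\|z\|<\epsilon+h$ and $\langle u,z\rangle>\epsilon-h$, and every such $z$ lies in $W_u$. ∎

*Proof of Theorem 6.1.*

*Parallel search.* Apply Lemma 6.1 with $M=1$ and a direction $u$ attaining $v(s')$. Since $\operatorname{vol}W_u/\operatorname{vol}K\le(2\epsilon)^dv(s')\le C\epsilon^dv(s)$, the lower bound in (2.1) follows.

*Sequential search.* Consider a successful method with $n$ evaluations. Let $\nu$ be the expected empirical distribution, under $f_0$, of the points $X_i/(\epsilon+h)$. By (6.1) and Lemma 6.2, every cap of depth $s'$ has $\nu$-measure at least $\eta:=2/(25n\Delta^2)$.

We use the net theorem of Haussler and Welzl [10]. For any probability measure and any family of VC dimension at most $d+1$, it provides at most $C\eta^{-1}\log(2/\eta)$ points which meet every member of measure at least $\eta$. Caps are intersections of half-spaces with $K$, so the theorem applies and gives $N(s')\le C\eta^{-1}\log(2/\eta)$. By Proposition 2.1(a), it follows that
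$$\eta^{-1}\ge\frac{cN(s')}{\log(2N(s'))}\ge\frac{cN(s')}{\log(1/s)}.$$

*The term $\epsilon^{-d}$.* For $a\in K$ let $b_a=h^\alpha+h^{\alpha-1}\max\{g_0(\cdot-a),-h\}\in\mathcal U_\alpha$. This function takes values in $[0,10\Delta]$ and vanishes outside $a+2\epsilon K$. Success on $b_a$ requires $\|\hat x-a\|\le h/10$.

Draw $a$ uniformly from $K$. If the method is run on the zero function, this requirement is met with probability at most $1/100$. The average divergence from the law of that run to the law under $b_a$ is at most $50n\Delta^2(2\epsilon)^d$. The inequalities of Pinsker and Jensen now give $n\ge c\Delta^{-2}\epsilon^{-d}$, which completes (2.2).

*The Euclidean norm.* There are $M\ge cs^{-(d-1)/2}$ disjoint caps of depth $s'$, each of relative volume at most $Cs^{(d+1)/2}$. Lemmas 6.1 and 6.2 give both lower bounds in Theorem 2.2. ∎

When $\epsilon=0$ the same pair $f_0,f_u$ still conflicts, and differs only on $hK$. Lemma 6.1 then recovers the lower bound $c\Delta^{-2-d/\alpha}$ for ordinary parallel optimisation used in the table.

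## 7. Smoother functions

In this section the norm is the Euclidean norm $|\cdot|$, and constants may also depend on $\epsilon$ and $\beta$. For $\beta\in(1,2]$, let $\mathcal S_\beta$ consist of the differentiable $f\in\mathcal U_1$ with $|\nabla f(x)-\nabla f(y)|\le|x-y|^{\beta-1}$ for all $x,y$.

**Theorem 7.1.** *For the Euclidean norm, fixed $\epsilon$ and $\beta\in(1,2]$, as $\Delta\to0$,*
$$n_{\rm par}(\mathcal S_\beta,\Delta)\asymp\Delta^{-2-\frac1\beta-\frac{d-1}2}\log\frac1\Delta,\qquad n_{\rm seq}(\mathcal S_\beta,\Delta)\asymp\Delta^{-\frac{d+3}2}.$$

Without an adversary the parallel exponent is the usual $2+d/\beta$, which a single radially decreasing bump at an unknown location already forces. The exponent in Theorem 7.1 is smaller precisely when $\beta<2$. The proof is in Appendix B.

## 8. Discussion

For unimodal functions the cost of robust optimisation depends on the caps of the adversary's ball, and it does so in opposite ways for the two sampling schemes. Random search benefits from large caps, because many design points then carry information about the worst perturbation. Sequential search benefits when a few points meet all the caps, because the ball is then cheap to certify.

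Our constants may grow exponentially or faster with $d$, so the results concern fixed dimension. We have also assumed that the adversary's ball is never truncated by the boundary of the domain. Truncation can create corners and so reduce the smallest cap volume. The exact logarithmic factors for general norms, and the rates achievable with a fixed number of batches, remain open.

## Appendix A. Proof of Proposition 2.1

(a) The homothety with centre $e_u$ and ratio $\theta$ maps $K(u,s)$ into $K(u,\theta s)$. Hence $v(\theta s)\ge\theta^dv(s)$. Since $v(1)=1/2$, we also get $v(s)\ge s^d/2$.

Both $v$ and $N$ are invariant under invertible linear maps, so by John's theorem we may assume $B\subset K\subset dB$. Let $z_0\in K$ have the largest Euclidean norm, say $r$, and put $u=z_0/r^2\in S^*$. Then $K(u,s)$ lies in a cap of $rB$ of height $rs$, whose volume is at most $Cs^{(d+1)/2}$.

By the theorem of Bronshtein and Ivanov [4], every convex body in $dB$ lies within Hausdorff distance $s/2$ of a polytope with at most $Cs^{-(d-1)/2}$ vertices. Apply this to $K$ and replace each vertex by its nearest point in $K$. For each $u\in S^*$ the resulting set $V$ satisfies $\max_{z\in V}\langle u,z\rangle\ge1-s|u|\ge1-s$. This bounds $N(s)$.

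(b) The vertices of $K$ meet every cap. If $u$ exposes a vertex, all sufficiently shallow caps in direction $u$ are homothetic, so their volume is proportional to $s^d$.

(c) Put $q=\min(p,2)$. The modulus of smoothness of $\ell_p$ has power type $q$ [12, Section 1.e]. That is,
$$\|e+w\|+\|e-w\|\le2+C_p\|w\|^q\quad\text{whenever }\|e\|=1.$$
If $\langle u,w\rangle=0$ then $\|e_u-w\|\ge1$, and so $\|e_u+w\|\le1+C_p\|w\|^q$. Hence $K(u,s)$ contains $(1-t)(e_u+w)$ whenever $t\in[s/2,s]$, $\langle u,w\rangle=0$ and $C_p\|w\|^q\le s/2$. This gives the lower bound on $v$.

For $p\ge2$ the upper bound follows from (a). For $p<2$, the cap in the first coordinate direction has height $s$ and satisfies $\sum_{i\ge2}|z_i|^p\le ps$, which gives the upper bound.

Near $d^{-1/p}(1,\dots,1)$ the boundary of $K$ is twice continuously differentiable with positive definite curvature. Caps of depth $s$ at these boundary points therefore have diameter $O(\sqrt s)$, and a family of order $s^{-(d-1)/2}$ of them can be chosen disjoint. The size of any disjoint family is at most $N(s)$, so (a) completes the proof. ∎

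## Appendix B. Proof of Theorem 7.1

**Upper bounds.** The sequential bound follows from Theorem 5.1, since $\mathcal S_\beta\subset\mathcal U_1$.

For the parallel bound put $\gamma=\Delta/7$, $b=\gamma^{1/\beta}$ and $s=\gamma/\epsilon$. Let $w_u$ be the density of $\epsilon Z+bZ'$, where $Z$ and $Z'$ are independent and uniform on $K(u,s)$ and $K$. The set $\epsilon K(u,s)$ has volume at least $c\gamma^{(d+1)/2}$ and lies in a slab of width $\gamma$. Therefore
$$\sup w_u\le\frac{C\gamma b^{d-1}}{\gamma^{(d+1)/2}b^d}=C\gamma^{-1/\beta-(d-1)/2}=:D.$$

Let $I(x,u)=\int f(x+z)w_u(z)\,dz$. Since $Z'$ has mean zero, Taylor's theorem gives $|\mathbb Ef(y+bZ')-f(y)|\le b^\beta=\gamma$ for every $y$. If $U$ is an $s$-net of the sphere, Lemma 3.1 then yields
$$f^\epsilon(x)-\gamma\le\min_{u\in U}I(x,u)\le f^\epsilon(x)+3\gamma.$$

Sample uniformly from $3K$. For $x\in K$, estimate $I(x,u)$ without bias by
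$$\hat I(x,u)=\frac{\operatorname{vol}(3K)}n\sum_{i=1}^nY_i\,w_u(X_i-x).$$
As $|f|\le4$ on $3K$, the $k$-th absolute moment of each summand is at most $C^kk!D^{k-1}$. Bernstein's inequality gives $\mathbb P(|\hat I-I|>\gamma)\le2\exp(-cn\gamma^2/D)$.

Let $G$ be a $\gamma$-net of $K$, with $G$ and $U$ both of size polynomial in $1/\gamma$. If $n\ge CD\gamma^{-2}\log(1/\gamma)$, then with probability at least $9/10$ all the errors on $G\times U$ are at most $\gamma$. A maximiser over $G$ of $\min_{u\in U}\hat I(x,u)$ then has regret at most $7\gamma=\Delta$.

**Lower bounds.** Fix a smooth even function $\psi:\mathbb R\to[0,1]$ which equals one near zero and is supported in $[-1,1]$. Fix a smooth non-decreasing function $\phi$ which vanishes on $[0,\epsilon/4]$ and has slope one on $[\epsilon/2,\infty)$. Let $\zeta,\omega>0$ be small constants, and set $h=16\Delta/(\zeta\omega)$ and $b=h^{1/\beta}$. For small $\Delta$ we have $h\le b\le\sqrt h\le\epsilon/2$. For a unit vector $u$ define
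$$q_u(z)=\zeta h\,\psi\!\left(\frac{|z|-\epsilon}b\right)\psi\!\left(\frac{\big|z/|z|-u\big|}{\sqrt h}\right),\qquad p_u(z)=|z|+q_u(z),$$
with $q_u(0)=0$. Put $f_0=-\omega\phi(|\cdot|)$ and $f_u=-\omega\phi(p_u)=f_0-\omega q_u$.

For a unit vector $e$, let $e_r=\langle e,z\rangle/|z|$ be its radial component at $z$. Differentiating along $e$ gives, with $C$ independent of $\zeta$ and $\omega$,
$$|\partial_eq_u|\le C\zeta\left(\frac hb|e_r|+\sqrt h\right),\qquad|\partial_e^2q_u|\le C\zeta\left(1+\frac h{b^2}e_r^2\right).\tag{B.1}$$

*Smoothness.* By (B.1), the gradient and Hessian of $q_u$ are bounded by $C\zeta h/b$ and $C\zeta h/b^2$. Thus $\nabla q_u$ is $(\beta-1)$-Hölder with constant $C\zeta hb^{-\beta}=C\zeta$. The gradient and Hessian of $f_0$ are bounded by $C\omega$. For small $\zeta$ and $\omega$, both $f_0$ and $f_u$ therefore satisfy the Lipschitz and gradient conditions of $\mathcal S_\beta$, and $p_u$ is 2-Lipschitz.

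*Unimodality.* Suppose that $p_u$ is not quasi-convex. Then its restriction to some segment, with direction $e$, has an interior maximum at a point $z\ne0$. At that point $e_r+\partial_eq_u=0$ and $\partial_e^2p_u\le0$. This is impossible outside the support of $q_u$, so $|z|\le2$. For small $\zeta$, the first bound in (B.1) forces $|e_r|\le\sqrt h$. The second then gives
$$\partial_e^2p_u\ge\frac{1-h}{|z|}-C\zeta\left(1+\frac{h^2}{b^2}\right)>0,$$
a contradiction. Hence $f_u$ is quasi-concave, and so is $f_0$.

*Conflict.* Let $P(x)=\max_{x+\epsilon K}p_u$. Then $P(0)=\epsilon+\zeta h$, so $P(x)\ge\epsilon+\zeta h-2|x|$.

Now take $z$ in the ball of radius $\epsilon$ about $-\zeta hu/2$. If $q_u(z)=0$, then $p_u(z)\le\epsilon+\zeta h/2$. Otherwise $\langle z/|z|,u\rangle\ge1/2$, which implies $|z|\le\epsilon-\zeta h/4$ and $p_u(z)\le\epsilon+3\zeta h/4$. Thus $\inf P\le\epsilon+3\zeta h/4$. Since $R_{f_0}(x)=\omega|x|$, for every $x$ we have
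$$R_{f_u}(x)+2R_{f_0}(x)\ge\omega\zeta h/4=4\Delta.$$
Hence $f_0$ and $f_u$ conflict.

Because $P(x)\ge\epsilon+|x|$, the robust maximisers lie within $\zeta h$ of the origin. For small $\omega$, all translates by points of $K/2$ therefore belong to $\mathcal S_\beta$.

Finally, choose $M\ge ch^{-(d-1)/2}$ directions at mutual distances greater than $2\sqrt h$. The corresponding functions $q_u$ have disjoint supports of volume at most $Cbh^{(d-1)/2}$, and $|f_u-f_0|\le16\Delta$. Lemma 6.1 gives both lower bounds. ∎
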